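\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lp}{\lambda_{\mathrm{prior}}}

\title{A Short Proof of the Tracking Theorem for the\\ Running Primal-Dual Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Tang, Dall'Anese, Bernstein, and Low on tracking a Karush--Kuhn--Tucker (KKT) trajectory of a time-varying nonconvex program with a regularized primal-dual gradient method. The regularization bias is split off before any norm is squared, and the coupling between the primal and dual errors is estimated by differentiating one scalar function. The original contraction factor is recovered exactly, and the factor $\kappa$ in the original bound, there placed in $[1,\sqrt2]$, turns out to equal $1$. The original argument uses an unstated bound on the dual step size. An example shows that the theorem is false without this bound, and a corrected contraction factor is given for all remaining step sizes.
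\end{abstract}

\noindent\textbf{Key words.} time-varying optimization, nonconvex constraints, primal-dual methods, tracking error, monotone operators.

\section{Introduction}\label{sec:intro}

This paper concerns the family of programs
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x\in\mathcal X(t)}\quad & c(x,t)\\
\text{s.t.}\quad & f(x,t):=f^c(x,t)+f^{nc}(x,t)\le 0,
\end{aligned}
\end{equation}
indexed by a time $t\in[0,S]$. The set $\mathcal X(t)\subset\R^n$ and the $m$ components of $f^c(\cdot,t)$ are convex, whereas $c(\cdot,t)$ and $f^{nc}(\cdot,t)$ need not be. A \emph{running} algorithm samples \eqref{eq:problem} at regular times and performs a single iteration on each sample.

Tang, Dall'Anese, Bernstein, and Low \cite[Theorem 3.2]{TDBL} showed that a running primal-dual gradient method with dual regularization stays within an explicit distance of a KKT trajectory. Their theorem follows from an approximate contraction estimate for one iteration. The proof of that estimate \cite[Appendix A]{TDBL} runs through some twenty displays, and it calls on a Taylor remainder lemma and on a lemma about the continuity of suprema. We prove the theorem, with the same constants, from the nonexpansiveness of projections and elementary calculus. The contributions are the following.

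(i) The regularization bias is a translation of the unprojected iterate, so the triangle inequality removes it at the outset. The cross terms involving the bias, which are carried through the calculation in \cite{TDBL}, never arise.

(ii) The primal-dual coupling is estimated by one differentiation along the segment from the KKT point to the iterate. The first-order terms cancel, and the derivative displays both curvature terms of the contraction factor with their exact weights. This replaces the regrouping into three Taylor remainders, each with its own estimate, in \cite{TDBL}.

(iii) The factor $\kappa$ that multiplies the bias in \cite{TDBL} is shown in one line to equal $1$. The assertions $\kappa\le\sqrt2$ and $\kappa\to1$ therefore need no further argument, and the continuity lemma is not used.

(iv) The proof in \cite{TDBL} multiplies an inequality by $1-\eta\alpha\epsilon$, where $\eta\alpha$ is the dual step size and $\epsilon$ is the regularization weight. It thus requires $\eta\alpha\epsilon\le1$, which the statement omits. We make this condition explicit, give a counterexample for every larger value of $\eta\alpha\epsilon$, and prove a corrected theorem for those values.

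Several ingredients come from earlier work. From \cite{TDBL} we keep the constants, the plan of a one-step estimate followed by induction, and the device of separating a multiple $1-\eta\alpha\epsilon$ of the error in the cross term. The cancellation in (ii) is the familiar skew-symmetry behind the monotonicity of saddle operators \cite{Rock}; the same block structure appears in contraction analyses of primal-dual flows \cite{NVTS,DCGRB}. For convex programs, regularized primal-dual iterations are analyzed through strong monotonicity in \cite{KNS} and, with time-varying data and measurement errors, in \cite{BDS}. Step (i) applies the usual treatment of such errors to the bias.

Tang's thesis \cite{Thesis} develops a proximal version of the method, and \cite{TDBLj} is the journal version of \cite{TDBL}. More recently, Vaquero and Cort\'es \cite{VC} obtained local tracking bounds for nonconvex programs, for a different, two-time-scale flow and under different assumptions. All numbering and comparisons below refer to the arXiv version \cite{TDBL}. We have not checked the proofs in \cite{Thesis,TDBLj}, and the omission in (iv) may have been noticed there.

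Section~\ref{sec:formulation} recalls the setting. Section~\ref{sec:main} derives the theorem from one lemma, which is proved in Appendix~\ref{app:step}. Large step sizes are treated separately in Section~\ref{sec:large} and Appendix~\ref{app:large}, and Section~\ref{sec:conclusions} contains closing remarks.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathcal P_C$ and $N_C$ for the projection onto and the normal cone of a closed convex set $C$. Derivatives of the problem data are taken in $x$. For $g:\R^n\to\R^m$, the Jacobian is $J_g$, and
\[
g''(x)[h_1,h_2]:=\big(h_2^T\nabla^2g_i(x)h_1\big)_{i=1}^m,\qquad
\|g''(x)\|:=\max_{\|h_1\|=\|h_2\|=1}\|g''(x)[h_1,h_2]\|.
\]

\section{Problem formulation and algorithm}\label{sec:formulation}

The standing hypotheses are those of \cite{TDBL}.

\begin{assumption}\label{as:main}
\emph{(a)} Each $\mathcal X(t)$ is closed and convex.

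\emph{(b)} The functions $c$, $f^c_i$, $f^{nc}_i$ are twice continuously differentiable in $x\in\R^n$, with Hessians jointly continuous in $(x,t)$. Each $f^c_i(\cdot,t)$ is convex.

\emph{(c)} A Lipschitz curve $z^*(t)=(x^*(t),\lambda^*(t))\in\mathcal X(t)\times\R^m_+$ is given that satisfies, for all $t\in[0,S]$, the KKT conditions
\begin{equation}\label{eq:kkt}
\begin{aligned}
-\nabla c(x^*(t),t)-J_f(x^*(t),t)^T\lambda^*(t)&\in N_{\mathcal X(t)}(x^*(t)),\\
f(x^*(t),t)&\in N_{\R^m_+}(\lambda^*(t)).
\end{aligned}
\end{equation}
\end{assumption}

Let $\Delta_T:=S/T$ for a positive integer $T$, and let a subscript $\tau$ on $c$, $f$, $\mathcal X$ or $z^*$ indicate evaluation at $t=\tau\Delta_T$. Given $\alpha,\eta,\epsilon>0$, a vector $\lp\in\R^m_+$ and a starting point $\hat z_0\in\mathcal X(0)\times\R^m_+$, the method computes $\hat z_\tau=(\hat x_\tau,\hat\lambda_\tau)$ for $\tau=1,\dots,T$ from
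\begin{equation}\label{eq:alg}
\begin{aligned}
\hat x_\tau&=\mathcal P_{\mathcal X_\tau}\Big[\hat x_{\tau-1}-\alpha\big(\nabla c_\tau(\hat x_{\tau-1})+J_{f_\tau}(\hat x_{\tau-1})^T\hat\lambda_{\tau-1}\big)\Big],\\
\hat\lambda_\tau&=\mathcal P_{\R^m_+}\Big[\hat\lambda_{\tau-1}+\eta\alpha\big(f_\tau(\hat x_{\tau-1})-\epsilon(\hat\lambda_{\tau-1}-\lp)\big)\Big].
\end{aligned}
\end{equation}
In particular, every dual iterate is nonnegative. Errors are measured in the norm
\[
\|(x,\lambda)\|_\eta:=\big(\|x\|^2+\eta^{-1}\|\lambda\|^2\big)^{1/2}.
\]

\section{Main tracking results}\label{sec:main}

We first recall the constants of \cite{TDBL}, suppressing their dependence on $\alpha,\eta,\epsilon$ and on a radius $\delta>0$. Let $\sigma_\eta$ be the least Lipschitz constant of $z^*$ in the norm $\|\cdot\|_\eta$; as in \cite{TDBL}, it is assumed positive. With all suprema taken over $t\in[0,S]$ and $\|u\|\le\delta$, put
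\begin{align*}
M_\lambda&:=\sup\|\lambda^*(t)-\lp\|, & \bar\lambda&:=\sup\|\lambda^*(t)\|,\\
M_c&:=\sup\|(f^c)''(x^*(t)+u,t)\|, & M_{nc}&:=\sup\|(f^{nc})''(x^*(t)+u,t)\|,\\
L_f&:=\sup\|J_f(x^*(t)+u,t)\|, & D&:=\sqrt\eta\,L_f+M_c\bar\lambda .
\end{align*}
We take $L_f$ to be finite, since the hypothesis of the theorem fails otherwise. Writing $\mathcal L^{nc}(x,\lambda,t):=c(x,t)+\lambda^Tf^{nc}(x,t)$, define the averaged Hessians
\begin{align*}
H(u,t)&:=\int_0^1\nabla^2\mathcal L^{nc}(x^*(t)+\theta u,\lambda^*(t),t)\,d\theta,\\
K(u,t)&:=\sum_{i=1}^m\lambda_i^*(t)\int_0^12(1-\theta)\nabla^2f_i^c(x^*(t)+\theta u,t)\,d\theta,
\end{align*}
which are $\overline H_{\mathcal L^{nc}}$ and $\sum_i\lambda_i^*\overline H_{f_i^c}$ in \cite{TDBL}. Finally, let
\begin{gather}
s:=1-\eta\alpha\epsilon,\qquad E:=\sup\|\eta\epsilon I-H(u,t)\|,\notag\\
\rho^{(\mathrm P)}:=\sup\big\|(I-\alpha H(u,t))^2-\alpha sK(u,t)\big\|,\notag\\
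\rho:=\Big[\max\{\rho^{(\mathrm P)},s^2\}+\tfrac12\alpha s\sqrt\eta\,\delta M_{nc}+\alpha^2(2ED+D^2)\Big]^{1/2},\label{eq:rho}\\
\kappa:=\max\big\{1,\ s/\rho,\ \sqrt\eta\,\alpha L_f/\rho\big\},\label{eq:kappa}
\end{gather}
where a quotient $0/0$ is read as $0$.

\begin{theorem}[{\cite[Theorem 3.2]{TDBL}}]\label{thm:main}
Let $\delta,\alpha,\eta,\epsilon>0$ with $\eta\alpha\epsilon\le1$, and suppose that
\begin{equation}\label{eq:cond}
\sigma_\eta\Delta_T\le(1-\rho)\delta-\kappa\sqrt\eta\,\alpha\epsilon M_\lambda,
\qquad \|\hat z_0-z_1^*\|_\eta\le\delta .
\end{equation}
Then, for $\tau=1,\dots,T$, the iterates \eqref{eq:alg} obey
\begin{equation}\label{eq:bound}
\|\hat z_\tau-z_\tau^*\|_\eta\le
\frac{\rho\sigma_\eta\Delta_T+\kappa\sqrt\eta\,\alpha\epsilon M_\lambda}{1-\rho}
+\rho^\tau\left(\|\hat z_0-z_1^*\|_\eta-\frac{\sigma_\eta\Delta_T+\kappa\sqrt\eta\,\alpha\epsilon M_\lambda}{1-\rho}\right).
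\end{equation}
Furthermore, $\kappa=1$ for every $\alpha\in(0,1/(\eta\epsilon)]$. In particular, $\kappa\le\sqrt2$ and $\kappa\to1$ as $\alpha\to0^+$.
\end{theorem}

The only lemma needed is the following one-step estimate. It is the inequality of \cite[Lemma 3.3]{TDBL} without the factor $\kappa$, and Appendix~\ref{app:step} proves it from scratch.

\begin{lemma}\label{lem:step}
If $\eta\alpha\epsilon\le1$ and $\|\hat z_{\tau-1}-z_\tau^*\|_\eta\le\delta$, then
\[
\|\hat z_\tau-z_\tau^*\|_\eta\le\rho\,\|\hat z_{\tau-1}-z_\tau^*\|_\eta+\sqrt\eta\,\alpha\epsilon M_\lambda .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Whenever $s\ge0$, definition \eqref{eq:rho} gives $\rho^2\ge s^2+\alpha^2D^2\ge s^2+\eta\alpha^2L_f^2$, so $\kappa=1$.

Put $b:=\sqrt\eta\,\alpha\epsilon M_\lambda$ and $d_\tau:=\|\hat z_{\tau-1}-z_\tau^*\|_\eta$. Since $\sigma_\eta>0$, condition \eqref{eq:cond} says that $\rho<1$, that $r:=(\sigma_\eta\Delta_T+b)/(1-\rho)\le\delta$, and that $d_1\le\delta$. If $\tau<T$ and $d_\tau\le\delta$, then Lemma~\ref{lem:step} and the triangle inequality give
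\[
d_{\tau+1}\le\rho d_\tau+b+\sigma_\eta\Delta_T=\rho d_\tau+(1-\rho)r\le\delta .
\]
By induction, $d_\tau\le\delta$ and $d_\tau\le r+\rho^{\tau-1}(d_1-r)$ for all $\tau\le T$. The lemma now yields $\|\hat z_\tau-z_\tau^*\|_\eta\le\rho r+b+\rho^\tau(d_1-r)$, which is \eqref{eq:bound}.
\end{proof}

\begin{remark}
The weight $1-\theta$ in $K$ has a simple source. On the segment from $(x^*,\lambda^*)$ to an iterate $(x,\lambda)$, the multiplier is $(1-\theta)\lambda^*+\theta\lambda\ge(1-\theta)\lambda^*$. The convex constraints therefore keep at least the fraction $1-\theta$ of their curvature, wherever $\lambda\ge0$ lies. Identity \eqref{eq:derivative} is the precise form of this observation.
\end{remark}

\subsection{Large dual step sizes}\label{sec:large}

The condition $\eta\alpha\epsilon\le1$ holds in the small-step regime that \cite{TDBL} uses to construct feasible parameters, and in its numerical example, where $\eta\alpha\epsilon=0.03$. It cannot be removed or relaxed.

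\begin{example}\label{ex:counter}
Fix any $\epsilon>1$. Let $n=m=1$, $\alpha=\eta=\delta=S=1$, $T\ge2$, $\lp=0$, $\mathcal X(t)=\R$, and
\[
c(x,t)=(x-t)^2,\qquad f^c=0,\qquad f^{nc}(x,t)=k^{-1}\cos\big(k(x-t)\big)-1,\qquad k\ge2 .
\]
The constraint is never active, and $z^*(t)=(t,0)$ is a KKT trajectory. Here $\sigma_\eta=1$, $M_\lambda=0$, $H=2$, $K=0$, $L_f=D=1$ and $M_{nc}=k$, so the bracket in \eqref{eq:rho} equals
\[
\max\{1,(\epsilon-1)^2\}-\tfrac12(\epsilon-1)k+2|\epsilon-2|+1 .
\]
This is at least $1$ at $k=2$ and tends to $-\infty$ as $k\to\infty$. We can thus choose $k$ so that $\rho=1/2$; for $\epsilon=2$ the choice is $k=7/2$. Since $\Delta_T\le1/2$, condition \eqref{eq:cond} holds for $\hat z_0=(\Delta_T+1,0)$, and \eqref{eq:bound} would give $\|\hat z_1-z_1^*\|_\eta\le1/2$. But \eqref{eq:alg} produces $\hat z_1=(\Delta_T-1,0)$, at distance $1$ from $z_1^*$. The assertion $\kappa\le\sqrt2$ fails as well, because $\kappa=2$.
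\end{example}

In this example the negative sign of $s$ makes the curvature of the constraint decrease $\rho$. One additional term repairs the statement; the proof is in Appendix~\ref{app:large}.

\begin{proposition}\label{prop:large}
Let $\eta\alpha\epsilon>1$, and redefine $\rho$ by adding $\alpha|s|R$ inside the bracket in \eqref{eq:rho}, where
\[
R:=M_c\bar\lambda+\sqrt\eta\,\delta\,(M_c+M_{nc}).
\]
With this $\rho$, formula \eqref{eq:kappa} gives $\kappa=1$, and \eqref{eq:cond} implies \eqref{eq:bound}.
\end{proposition}

If $f^c$ and $f^{nc}$ are affine in $x$, then $R=0$, and the statement of \cite{TDBL} holds as printed for all parameters.

\section{Conclusions and future directions}\label{sec:conclusions}

The tracking theorem of \cite{TDBL} reduces to a norm bound and a monotonicity bound for one vector field, together with a scalar recursion. We close with two remarks.

(1) The primal projection enters only through its nonexpansiveness and the fixed-point form of \eqref{eq:kkt}. The proximal map of a closed proper convex function has both properties, so the same argument covers the proximal variant suggested in \cite{TDBL} and studied in \cite{Thesis}.

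(2) The factor $\rho$ is reproduced here but not optimized. It would be useful to know the best one-step factor that can be expressed through the same constants, particularly when $\eta\alpha\epsilon>1$.

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

We may assume $\eta=1$. Indeed, multiply $f^c$ and $f^{nc}$ by $\sqrt\eta$, divide all multipliers (including $\lp$) by $\sqrt\eta$, and replace $(\eta,\epsilon)$ by $(1,\eta\epsilon)$. This preserves \eqref{eq:kkt} and \eqref{eq:alg}, turns $\|\cdot\|_\eta$ into $\|\cdot\|$, and leaves $H$, $K$, $s$, $E$, $D$, $\sqrt\eta M_{nc}$ and $\sqrt\eta\,\epsilon M_\lambda$ unchanged.

Fix $t=\tau\Delta_T$ and drop it from the notation. Write
\[
z=(x,\lambda):=\hat z_{\tau-1},\qquad w=(u,v):=z-z^*,\qquad x_\theta:=x^*+\theta u,
\]
and abbreviate $H=H(u,t)$, $K=K(u,t)$. Then $\lambda\ge0$ and $\|u\|\le\|w\|\le\delta$.

\paragraph{Step 1: removing the bias.}
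Split the field $F(y,\mu):=\big(\nabla c(y)+J_f(y)^T\mu,\,-f(y)\big)$ as
\begin{align*}
F(y,\mu)&=\big(\nabla\mathcal L^{nc}(y,\lambda^*),\,0\big)+G(y,\mu),\\
G(y,\mu)&:=\big(J_f(y)^T(\mu-\lambda^*)+J_{f^c}(y)^T\lambda^*,\,-f(y)\big).
\end{align*}
Then $F(z)-F(z^*)=(Hu,0)+q$, where $q:=G(z)-G(z^*)$. With $C:=\mathcal X\times\R^m_+$, the relations \eqref{eq:alg} and \eqref{eq:kkt} read
\[
\hat z_\tau=\mathcal P_C\big[z-\alpha F(z)-\alpha\epsilon(0,\lambda-\lp)\big],\qquad
z^*=\mathcal P_C\big[z^*-\alpha F(z^*)\big].
\]
The two arguments of $\mathcal P_C$ differ by $p-\alpha q-\alpha\epsilon(0,\lambda^*-\lp)$, where $p:=\big((I-\alpha H)u,\,sv\big)$. As $\mathcal P_C$ is nonexpansive,
\[
\|\hat z_\tau-z^*\|\le\|p-\alpha q\|+\alpha\epsilon M_\lambda .
\]
It remains to show that $\|p-\alpha q\|\le\rho\|w\|$.

\paragraph{Step 2: two bounds on $q$.}
We have $q=\big(J_f(x)^Tv,\,f(x^*)-f(x)\big)+\big((J_{f^c}(x)-J_{f^c}(x^*))^T\lambda^*,\,0\big)$, so the mean value inequality gives
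\begin{equation}\label{eq:size}
\|q\|\le L_f\|w\|+M_c\bar\lambda\|u\|\le D\|w\| .
\end{equation}
Next, $w^Tq=\varphi(1)-\varphi(0)$ for the function
\[
\varphi(\theta):=w^TG(z^*+\theta w)=\theta\,v^TJ_f(x_\theta)u+\lambda^{*T}J_{f^c}(x_\theta)u-v^Tf(x_\theta).
\]
On differentiating, the two terms $\pm v^TJ_f(x_\theta)u$ cancel. With $h^c_\theta:=(f^c)''(x_\theta)[u,u]$ and $h^{nc}_\theta:=(f^{nc})''(x_\theta)[u,u]$, what is left is
\begin{equation}\label{eq:derivative}
\varphi'(\theta)=\theta\,v^T(h^c_\theta+h^{nc}_\theta)+\lambda^{*T}h^c_\theta
=(1-\theta)\,\lambda^{*T}h^c_\theta+\theta\,\lambda^Th^c_\theta+\theta\,v^Th^{nc}_\theta .
\end{equation}
On the right, the first term integrates over $[0,1]$ to $\frac12u^TKu$. The second is nonnegative, because $\lambda\ge0$ and the $f_i^c$ are convex. In the third, $|v^Th^{nc}_\theta|\le M_{nc}\|u\|^2\|v\|\le\frac12\delta M_{nc}\|w\|^2$, because $\|u\|\le\delta$ and $2\|u\|\|v\|\le\|w\|^2$. Hence
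\begin{equation}\label{eq:mono}
2w^Tq\ge u^TKu-\tfrac12\delta M_{nc}\|w\|^2 .
\end{equation}

\paragraph{Step 3: expanding the square.}
The vector $p-sw=\alpha\big((\epsilon I-H)u,\,0\big)$ has norm at most $\alpha E\|w\|$. Using \eqref{eq:size}, \eqref{eq:mono}, the symmetry of $H$, and $s\ge0$, we conclude that
\begin{equation}\label{eq:square}
\begin{aligned}
\|p-\alpha q\|^2
&=\|p\|^2-2\alpha s\,w^Tq-2\alpha(p-sw)^Tq+\alpha^2\|q\|^2\\
&\le u^T\big[(I-\alpha H)^2-\alpha sK\big]u+s^2\|v\|^2\\
&\qquad+\big[\tfrac12\alpha s\delta M_{nc}+\alpha^2(2ED+D^2)\big]\|w\|^2\\
&\le\rho^2\|w\|^2 .
\end{aligned}
\end{equation}
This proves the lemma.\qed

\section{Proof of Proposition~\ref{prop:large}}\label{app:large}

The rescaling in Appendix~\ref{app:step} preserves $R$, so again let $\eta=1$. The sign of $s$ was used there only to multiply \eqref{eq:mono} by $-\alpha s$. For $s<0$ we bound \eqref{eq:derivative} from above instead. Since $\lambda^Th^c_\theta\le(\bar\lambda+\delta)M_c\|w\|^2$, integration gives
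\[
2w^Tq\le u^TKu+\big[(\bar\lambda+\delta)M_c+\tfrac12\delta M_{nc}\big]\|w\|^2
=u^TKu-\tfrac12\delta M_{nc}\|w\|^2+R\|w\|^2 .
\]
Using this in place of \eqref{eq:mono} adds $\alpha|s|R\|w\|^2$ to the bound in \eqref{eq:square}, so the estimate of Lemma~\ref{lem:step} holds with the new $\rho$. As $R\ge\delta M_{nc}$, the new $\rho$ still satisfies $\rho^2\ge s^2+\alpha^2D^2$, and hence $\kappa=1$. The induction in the proof of Theorem~\ref{thm:main} then applies unchanged.\qed

\end{document}
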